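# Limits of Identifiability in the Causal Independent Cascade Model: A Threshold at Five Children per Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Chen added hidden confounders to the independent cascade (IC) model and asked when its parameters are identifiable, and how many must otherwise be known in advance. We locate the point at which these questions stop having efficient graphical answers. We assume that every observed node has a private hidden cause, and we require identifiability for all parameter values in $(0,1)$.

Suppose that each confounder has at most four children and no influence edge joins two children of one confounder. Then the model is identifiable exactly when an auxiliary graph is a forest. The number of parameters that must be known lies between the cycle rank of that graph and five times its cycle rank.

With five children, this number is $\Sigma_2^p$-hard to approximate within a fixed power of the graph size, and deciding whether it is zero is coNP-hard. Both bounds hold with bounded degrees and no influence edges. If one influence edge between confounded nodes is allowed, deciding whether its probability is identifiable is also coNP-hard.

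## 1 Introduction

The independent cascade model [7] describes how a behavior spreads through a social network. When two users adopt a product, one may have influenced the other, or a hidden source may have reached both. Feng and Chen [3] included such sources in the model and studied whether the distribution of the final active set determines the parameters.

Their results treat three families of graphs. The Markovian model, in which hidden variables are private to single nodes, is identifiable. A global hidden variable can be identified under additional conditions. Confounders with two children can destroy identifiability, and for a chain of $n$ nodes they bound the number of parameters that must be known between roughly $n/2$ and $n$. One would like a general criterion, together with an estimate of this number for every graph. For linear models, an efficient criterion for identifiability at all parameter values does exist [2].

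In this paper, we show how far this program can go for the Markovian model with additional confounders. Write $\kappa(G)$ for the least number of parameters whose values make all the others identifiable, whatever those values are. Call a graph *bow-free* if no influence edge joins two children of one confounder. Our results are the following.

First, for bow-free graphs in which confounders have at most four children, we give a complete criterion. We build a graph whose vertices are pairs of observed nodes and prove that its cycle rank $\beta(G)$ satisfies $\beta(G)\le\kappa(G)\le5\beta(G)$. In particular, identifiability is equivalent to the absence of cycles.

Second, we show that the number four cannot be raised. With five children, approximating $\kappa(G)$ within $N^\varepsilon$ on graphs with $N$ nodes is $\Sigma_2^p$-hard for some $\varepsilon>0$. Deciding whether $\kappa(G)=0$ is coNP-hard. The input is the graph alone, and the whole distribution is regarded as observable.

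Third, we turn to intervention effects, whose identifiability is raised as an open direction in [3]. With five children and a single influence edge $u\to v$ between confounded nodes, it is coNP-hard to decide whether the effect on $v$ of seeding $u$ is identifiable.

The threshold has a simple cause. At special parameter values, a confounder with four children can move correlation from one pair of children to the complementary pair. Such moves combine like flows in a network. A confounder with five children can force four correlations to move in the same direction, and this lets it copy a Boolean value.

All our results concern identifiability at every parameter value. Our ambiguous examples use special values, and we make no claim about identifiability at almost every value.

## 2 Related Work

**Influence Propagation Modeling.** The IC model was studied by Kempe, Kleinberg and Tardos [7] in connection with influence maximization. Network inference, as in [9], estimates its edges from cascades without hidden confounders. Our model and questions come from [3]. The chain considered there has bows and lacks private variables, so it is outside the class covered by our criterion.

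**Causal Inference and Identifiability.** For nonparametric models, identifiability of intervention effects can be decided in polynomial time [10]. Drton, Foygel and Sullivant [2] characterize the linear models whose parametrization is injective, which is the analogue of our problem. Dörfler et al. [1] prove $\forall\mathbb R$-hardness for linear models when a covariance matrix is part of the input. Zubia and Jansen [12] prove hardness results for identifying hidden Markov models.

An IC model on a DAG is a noisy-OR network. Hyttinen, Eberhardt and Hoyer [6] identify confounded noisy-OR networks using experiments. The closest observational result is that of Halpern and Sontag [4]. They give a sufficient condition based on *singly-coupled triplets*, which are three children of one hidden variable such that no other hidden variable has two of them as children. We use the product formula (1), due to Heckerman [5], and the fact that such a triplet determines its parameters [4].

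The sign systems in our reduction are a form of the L-matrix problem, whose hardness was proved by Klee, Ladner and Manber [8]. Our approximation bound starts from a theorem of Umans [11].

## 3 Model and Problem Definitions

A causal IC graph $G$ is a DAG with a set $V$ of observed nodes and a set of parentless hidden variables. Each hidden variable $U$ is active independently with probability $r_U$. Every active node activates each of its children independently, with the probability attached to that edge. We observe the final set $A\subseteq V$ of active nodes. An edge between observed nodes is an *influence edge*, and its probability is $p_{u,v}$.

As in the Markovian model of [3], each $v\in V$ has a *private variable*. This variable is always active, has $v$ as its only child, and activates it with probability $q_v$. Every other hidden variable $U$ is a *confounder*. It has a set $C(U)$ of at least two children, and its parameters are $r_U$ and $q_{U,v}$ for $v\in C(U)$. All parameters lie in $(0,1)$.

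**Definition 1 (Parameter Identifiability).** A *collision* is a pair of different parameter vectors that give the same distribution of $A$. The graph is *parameter identifiable* if it has no collision. A function of the parameters is *identifiable* if it takes the same value on both vectors of every collision. The number $\kappa(G)$ is the least size of a set $K$ of parameters such that the two vectors of a collision never agree on all of $K$.

Thus $G$ is parameter identifiable if and only if $\kappa(G)=0$.

**Rates.** For a confounder with children $C$, we use the coordinates
$$a_v=\frac1{1-q_{U,v}}\in(1,\infty),\qquad b=\frac{r_U}{1-r_U}\prod_{v\in C}(1-q_{U,v})\in(0,\infty).$$
They range freely over these intervals and determine the original parameters. For $X\subseteq C$, put $a_X=\prod_{v\in X}a_v$ and $N_U(X)=1+ba_X$. The *rates* $\mu_U(T)$, for nonempty $T\subseteq C$, are defined by
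$$\log N_U(X)=\log N_U(\emptyset)+\sum_{\emptyset\ne T\subseteq X}\mu_U(T).$$
We set $\mu_U(T)=0$ if $T\not\subseteq C$. The private variable of $v$ has the single rate $-\log(1-q_v)$ at $\{v\}$, which can be any positive number. The *total rate* $\mu(T)$ is the sum over all hidden variables.

Let $Z$ be the set of nodes activated directly by hidden variables. By independence,
$$P(Z\subseteq X)=\prod_{v\notin X}(1-q_v)\prod_{U}(1-r_U)\,N_U(X\cap C(U)),\tag{1}$$
where $U$ runs over the confounders. Hence $\log P(Z\subseteq X)=-\sum_{T\not\subseteq X}\mu(T)$, so the law of $Z$ and the total rates determine each other.

**Lemma 1.** *Two parameter vectors with the same influence probabilities and total rates give the same distribution of $A$. If $G$ is bow-free, the converse also holds.*

*Proof.* The first claim follows from (1). For the converse, take an influence edge $(u,v)$, and let $W$ be the set of observed nodes before $v$ in a topological order. Then
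$$P(v\notin A\mid A\cap W=\{u\})=(1-p_{u,v})\,P(v\notin Z\mid Z\cap W=\{u\}),$$
$$P(v\notin A\mid A\cap W=\emptyset)=P(v\notin Z\mid Z\cap W=\emptyset).$$
The set $Z$ is a union of independent sets, one for each hidden variable. These sets remain independent given that $Z$ misses $W\setminus\{u\}$. Since $u$ and $v$ have no common hidden parent, the events $u\in Z$ and $v\in Z$ are conditionally independent. The ratio of the two displayed probabilities is therefore $1-p_{u,v}$.

Once the influence probabilities are known, so is the matrix $P(A=S\mid Z=S')$. It is triangular with respect to inclusion and has a positive diagonal. Hence the law of $A$ determines the law of $Z$. ∎

**Changes.** A *change* of a confounder $U$ is an ordered pair of values of its parameters, the second marked by a prime. If the two values coincide, $U$ is *unchanged*. Put $\delta_U(T)=\mu'_U(T)-\mu_U(T)$. By Lemma 1, every collision in a bow-free graph satisfies
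$$\sum_U\delta_U(T)=0\qquad\text{for all }|T|\ge2.\tag{2}$$
Moreover, some confounder changes, since otherwise the singleton rates would fix every $q_v$.

Conversely, changes satisfying (2), not all trivial, extend to a collision in any graph. We keep the influence probabilities fixed and let the private variables cancel the differences on singletons.

## 4 Parameter Identifiability with at Most Four Children

Suppose that every confounder has at most four children. The *pair graph* $H(G)$ is a multigraph. Its vertices are the pairs of nodes that have a common confounder, together with one extra vertex $*$. Each confounder *owns* three edges:

- With four children, it owns an edge between each pair of its children and the complementary pair.
- With three children, it owns an edge from each of its three pairs to $*$.
- With two children, it owns an edge from its pair to $*$, and two loops at $*$.

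The *cycle rank* $\beta(G)$ is the number of edges of $H(G)$, minus the number of vertices, plus the number of components. Loops and parallel edges count as cycles.

**Theorem 1 (Identifiability with at Most Four Children).** *Suppose that every confounder of $G$ has at most four children. Then $\kappa(G)\ge\beta(G)$. If $G$ is also bow-free, then*
$$\beta(G)\le\kappa(G)\le5\beta(G).$$
*In particular, such a bow-free graph is parameter identifiable if and only if $H(G)$ is a forest.*

*Proof (Outline).* Every small circulation $\eta$ in $H(G)$ gives a parameter vector $\Theta(\eta)$ such that $\Theta(\eta)$ and $\Theta(-\eta)$ collide when $\eta\ne0$. By the Borsuk–Ulam theorem, fewer than $\beta(G)$ parameters cannot separate all these pairs.

For the upper bound, we show that in every collision the edges owned by the changed confounders contain a cycle. It then suffices to reveal the owners of $\beta(G)$ edges that meet all cycles. The full proof is in Appendix B. ∎

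For example, take no influence edges and two confounders with children $\{1,2,3,4\}$ and $\{1,2,3,5\}$. There is no singly-coupled triplet. However, the pair graph consists of three paths and the isolated vertex $*$, so the model is identifiable.

In contrast, the child sets $\{1,2,3,4\}$, $\{3,4,5,6\}$ and $\{5,6,1,2\}$ give a triangle on the pairs $12,34,56$. This model is unidentifiable, although it has only 21 parameters for 63 free probabilities.

## 5 Parameter Identifiability with Five Children

### 5.1 The Number of Parameters That Must Be Known

One more child rules out both an efficient criterion and an efficient approximation, unless $\mathrm P=\mathrm{NP}$.

**Theorem 2 (Hardness with Five Children).** *Consider graphs with no influence edges, at most five children per confounder, and at most seven parents per observed node.*

1. *Deciding whether such a graph is parameter identifiable is coNP-hard.*
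2. *For some constant $\varepsilon>0$, approximating $\kappa(G)$ within a factor $N^\varepsilon$ is $\Sigma_2^p$-hard, where $N$ is the number of nodes.*

*Proof (Outline).* Take a confounder with children $0,1,2,3,4$, and suppose that its rates stay fixed on all sets that contain $0$ and have size at least three. We prove that it can still change, and that the four differences $\delta(\{0,i\})$ must then have the same nonzero sign.

Confounders with four children carry this sign to other pairs. Where several of them meet, (2) requires their signs to be all zero or to include both plus and minus. Collisions therefore correspond to nonzero solutions of a system of sign constraints. The number $\kappa(G)$ equals the least number of variables that must be set to zero to exclude every such solution. We encode Succinct Set Cover in this quantity. The full proof is in Appendix C. ∎

By the second part, even an algorithm with a SAT oracle cannot achieve this approximation in polynomial time, unless the polynomial hierarchy collapses.

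### 5.2 A Single Influence Probability

In applications the confounder parameters may be of no interest. Asking only for an influence probability is still hard once a bow is allowed.

**Theorem 3 (Hardness for One Influence Edge).** *Given a 3-DNF formula $\varphi$, one can construct in polynomial time a graph with the degree bounds of Theorem 2 and exactly one influence edge $(u,v)$, whose ends share a confounder, such that the following hold.*

1. *If $\varphi$ is a tautology, the graph is parameter identifiable.*
2. *Otherwise, for any distinct $p,p'\in(0,1)$ there is a collision in which $p_{u,v}$ takes the values $p$ and $p'$. Its two vectors give different values of $P(v\in A\mid do(u=1))$.*

*Consequently, deciding the identifiability of $p_{u,v}$ is coNP-hard, and so is deciding the identifiability of this intervention effect.*

*Proof (Outline).* We attach $u$ and $v$ to the construction of Theorem 2 through one confounder. After a change of coordinates, the influence edge adds $-\log(1-p_{u,v})$ to the rate of $\{u,v\}$. So $p_{u,v}$ can change exactly when the sign system has a nonzero solution. The full proof is in Appendix D. ∎

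## 6 Conclusion

For bow-free causal IC models with private variables, the threshold for efficient graphical criteria lies between four and five children per confounder. Below it, a cycle rank decides identifiability and estimates the required prior knowledge within a factor of five. Above it, the first task is coNP-hard and the second is $\Sigma_2^p$-hard even within a polynomial factor.

We have not determined the exact value of $\kappa(G)$ for four children, or a criterion for four children in the presence of bows. We also have no matching complexity upper bounds for five children.

## References

1. Dörfler, J., van der Zander, B., Bläser, M., Liśkiewicz, M.: On the complexity of identification in linear structural causal models. arXiv:2407.12528 (2024)
2. Drton, M., Foygel, R., Sullivant, S.: Global identifiability of linear structural equation models. Annals of Statistics 39(2), 865–886 (2011)
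3. Feng, S., Chen, W.: Causal inference for influence propagation — identifiability of the independent cascade model. arXiv:2107.04224 (2021)
4. Halpern, Y., Sontag, D.: Unsupervised learning of noisy-or Bayesian networks. In: UAI (2013)
5. Heckerman, D.: A tractable inference algorithm for diagnosing multiple diseases. In: Uncertainty in Artificial Intelligence 5 (1990)
6. Hyttinen, A., Eberhardt, F., Hoyer, P.O.: Noisy-OR models with latent confounding. In: UAI (2011)
7. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
8. Klee, V., Ladner, R., Manber, R.: Signsolvability revisited. Linear Algebra and its Applications 59, 131–157 (1984)
9. Netrapalli, P., Sanghavi, S.: Finding the graph of epidemic cascades. arXiv:1202.1779 (2012)
10. Shpitser, I., Pearl, J.: Identification of joint interventional distributions in recursive semi-Markovian causal models. In: AAAI (2006)
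11. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: FOCS (1999)
12. Zubia, M., Jansen, N.: On the computational complexity of hidden Markov model identification. arXiv:2610.09104 (2026)

# Appendix

## A Lemmas on a Single Confounder

In this appendix we fix a change of one confounder and drop the subscript $U$. We abbreviate $\{0,1\}$ to $01$, and similarly for other sets. Signs take values in $\{-,0,+\}$. A pair $e$ of children is *quiet* if $\delta(T)=0$ for every $T\supseteq e$.

For disjoint sets $D,Y$ of children, the function $X\mapsto N(X\cup Y)$ on subsets of $D$ describes a confounder with children $D$ and with $b$ replaced by $ba_Y$. We call it the *slice on $D$ at $Y$*. Its rate at $T$ is $\sum_{Y'\subseteq Y}\mu(T\cup Y')$. In particular, quiet pairs remain quiet in slices.

Direct expansion gives
$$e^{\mu(uv)}-1=y_uy_v,\qquad\text{where }\ y_v=\frac{\sqrt b\,(a_v-1)}{1+ba_v},\tag{3}$$
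$$e^{\mu(12)+\mu(13)+\mu(23)+\mu(123)}=1+y_1y_2+y_1y_3+y_2y_3+\frac{1-b}{\sqrt b}\,y_1y_2y_3.\tag{4}$$
For fixed $b$, the number $y_v$ is positive and strictly increasing in $a_v$.

For a distinguished child $0$ and a set $X\not\ni0$, put
$$R(X)=\frac{N(X\cup0)}{N(X)}.$$
Then $\log R(X)=\sum_{T\subseteq X}\mu(T\cup0)$.

**Lemma 2.** *The confounder is unchanged if (a) the pairs $12,13,23$ are quiet, or (b) the pairs $01,02,03$ are quiet.*

*Proof.* It suffices to treat exactly three children in (a) and exactly four in (b). The general case follows by applying these to the slices at $\emptyset$ and at each remaining child $v$, which give $b$ and $ba_v$.

(a) This is the triplet argument of [4]. Equation (3) determines $y_1,y_2,y_3$. Then (4) determines $b$, since $(1-b)/\sqrt b$ is strictly decreasing. The values $a_1,a_2,a_3$ follow.

(b) We have $R'(X)=cR(X)$ for all $X\subseteq123$, where $c=e^{\delta(0)}$. Also $R(X)=m(a_X)$ for the nonconstant Möbius map
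$$m(x)=\frac{1+ba_0x}{1+bx}.$$
Hence $a'_X=\psi(a_X)$, where $\psi=(m')^{-1}\circ(cm)$ is a Möbius map with $\psi(1)=1$.

The identity $\psi(a_1x)=a_1'\psi(x)$ holds at the three distinct points $1,a_2,a_2a_3$, so it holds everywhere. Thus $\psi(a_1^n)=(a'_1)^n$ for all integers $n$. Letting $n\to\pm\infty$ shows that $\psi$ fixes $0$ and $\infty$, so $\psi$ is the identity. Therefore $a_i'=a_i$ for $i=1,2,3$, and $m'=cm$. Comparing poles and zeros gives $b'=b$ and $a'_0=a_0$. ∎

For a confounder with children $0,1,2,3$, put
$$\Gamma=b^2a_0a_1a_2a_3.$$

**Lemma 3.** *Let the children be $0,1,2,3$, and suppose that $\delta(T)=0$ whenever $0\in T$ and $|T|\ge3$. Then $1-\Gamma$ and $1-\Gamma'$ have the same sign. If $\Gamma\ne1$, then $\delta(01),\delta(02),\delta(03)$ have the same sign.*

*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. For $X\subseteq jk$ and $z=ba_X$, define
$$t_i(X)=\frac{R(X\cup i)}{R(X)}-1=\frac{z(a_0-1)(a_i-1)}{(1+za_0)(1+za_i)}>0.$$
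The hypothesis gives
$$1+t_i'(X)=e^{\delta(0i)}\,(1+t_i(X)).\tag{5}$$

Write $s_X=1/t_i(X)$, $f_v=1/a_v$ and $c=1/(b(a_0-1)(a_i-1))$. Up to an additive constant independent of $X$, the number $s_X$ equals $c\,(1/a_X+\Gamma f_jf_ka_X)$. Consequently,
$$\begin{aligned}
s_\emptyset-s_{jk}&=c(1-\Gamma)(1-f_jf_k),\\
s_\emptyset+s_j-s_k-s_{jk}&=c(1-\Gamma)(1+f_j)(1-f_k),\\
s_\emptyset-s_k&=c(1-f_k)(1-\Gamma f_j),\\
s_{jk}-s_j&=c(1-f_k)(\Gamma-f_j).
\end{aligned}\tag{6}$$
By (5), the change preserves the order of the numbers $t_i(X)$. The first line of (6) now proves the first claim.

Assume $\Gamma\ne1$, and put
$$Q_i=\frac{t_i(\emptyset)\,t_i(j)}{t_i(k)\,t_i(jk)}.$$
We show that
$$\operatorname{sign}\log(Q_i'/Q_i)=\operatorname{sign}(1-\Gamma)\cdot\operatorname{sign}\delta(0i).\tag{7}$$
This is clear if $\delta(0i)=0$. Otherwise we may assume $\delta(0i)<0$, by exchanging the two parameter values. With $d=e^{-\delta(0i)}-1>0$, equation (5) gives
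$$\frac{Q_i'}{Q_i}=\frac{(1-ds_\emptyset)(1-ds_j)}{(1-ds_k)(1-ds_{jk})},$$
and all four factors are positive.

If positive numbers satisfy $x_1\le\min(x_3,x_4)$ and $x_1+x_2<x_3+x_4$, then
$$x_1x_2<x_1(x_3+x_4-x_1)=x_3x_4-(x_3-x_1)(x_4-x_1)\le x_3x_4.$$
When $\Gamma<1$, the first three lines of (6) let us apply this with $x_1=1-ds_\emptyset$, and we get $Q_i'<Q_i$. When $\Gamma>1$, lines one, two and four let us apply it with $x_1=1-ds_{jk}$, and we get $Q_i'>Q_i$. This proves (7).

Finally, for $X\in\{\emptyset,k\}$ and $z=ba_X$,
$$\frac{t_i(X)\,t_i(X\cup j)}{1+t_i(X)}=\frac{a_j(a_i-1)^2(a_0-1)^2\,z^2}{(1+z)(1+za_0a_i)(1+za_0a_j)(1+za_ia_j)}.$$
Dividing the case $X=\emptyset$ by the case $X=k$ shows that
$$Q_i\cdot\frac{1+t_i(k)}{1+t_i(\emptyset)}$$
is symmetric in $i$ and $j$, with $k$ fixed. By (5), the second factor is unaffected by the change. Hence $Q_i'/Q_i=Q_j'/Q_j$, and (7) shows that $\delta(0i)$ and $\delta(0j)$ have the same sign. ∎

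**The case $\Gamma=1$.** Put $\theta_v=\frac14\log a_v$. Encode $X$ by $\sigma_v=1$ for $v\in X$ and $\sigma_v=-1$ otherwise, and let $S=\sum_v\theta_v\sigma_v$. When $\Gamma=1$, we have $N(X)=2e^S\cosh S$. As $\log\cosh S$ is even in $\sigma$, it has an expansion
$$\log\cosh S=J_\emptyset+\sum_{u<v}J_{uv}\sigma_u\sigma_v+J\sigma_0\sigma_1\sigma_2\sigma_3.$$
Thus $\mu(0123)=16J$. For a change with $\Gamma=\Gamma'=1$ and $J'=J$, it follows that
$$\delta(T)=0\quad(|T|\ge3),\qquad\delta(uv)=4(J'_{uv}-J_{uv}).\tag{8}$$

Multiply $\cosh S$ by its value with $\sigma_0,\sigma_1$ negated. Writing $x=\sigma_0\sigma_1$ and $y=\sigma_2\sigma_3$, we obtain
$$2e^{2J_\emptyset+2J_{01}x+2J_{23}y+2Jxy}=\cosh(2\theta_0+2x\theta_1)+\cosh(2\theta_2+2y\theta_3).$$
The right side increases with $x$ and with $y$, so $J_{01},J_{23}>0$. It is also a function of $x$ plus a function of $y$. Its values at $(1,1)$ and $(-1,-1)$ therefore have the same sum as its other two values, which simplifies to
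$$\tanh(2J_{01})\tanh(2J_{23})=-\tanh(2J).\tag{9}$$
The same identity holds for the other two splittings into complementary pairs.

**Lemma 4.** *Let the children be $0,1,2,3$, and let $01$ be quiet. Then either $23$ is quiet, or both $\delta(023)$ and $\delta(123)$ are nonzero.*

*Proof.* By symmetry, it suffices to assume $\delta(023)=0$ and show that $23$ is quiet. Lemma 3 now applies.

If $\Gamma\ne1$, then $\delta(02)=\delta(03)=0$, so the confounder is unchanged by Lemma 2(b). If $\Gamma=1$, then $\Gamma'=1$, and $J'=J$ because $\delta(0123)=0$. By (8), $J'_{01}=J_{01}$. By (9), $J'_{23}=J_{23}$. A second use of (8) shows that $23$ is quiet. ∎

**Lemma 5.** *Let the children be $0,1,2,3,4$. Call a change* admissible *if $\delta(T)=0$ whenever $0\in T$ and $|T|\ge3$.*

*(a) In an admissible change, the four numbers $\delta(0i)$ have the same sign. If this sign is zero, the confounder is unchanged.*

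*(b) There are $\alpha>0$ and an admissible change with $\delta(0i)=\alpha$ for all $i\in\{1,2,3,4\}$.*

*Proof.* (a) Let $\{i,j,k,l\}=\{1,2,3,4\}$. Consider the slices on $0ijk$ at $\emptyset$ and at $l$. Both satisfy the hypothesis of Lemma 3, and both have the original differences $\delta(0i)$ and $\delta(0j)$. Their values of $\Gamma$ differ by the factor $a_l^2>1$, so at least one value is not $1$. Hence $\delta(0i)$ and $\delta(0j)$ have the same sign. The last claim is Lemma 2(b).

(b) For $g,a>1$, take $a_0=g^2$, $a_1=\dots=a_4=a$ and $b=1/(ga^2)$. Then
$$R(X)=g\,\rho_{|X|-2},\qquad\text{where }\ \rho_n=\frac{1+ga^n}{g+a^n}.$$
Note that $\rho_0=1$ and $\rho_{-n}=1/\rho_n$. The ratio $\rho_2/\rho_1^2$ tends to $1$ as $a\to1$ and to $1/g$ as $a\to\infty$. For each of $g=2$ and $g=3$, choose $a$ so that this ratio is $3/4$.

For the change between these two values, $\log R'(X)-\log R(X)$ is an affine function of $|X|$. So the change is admissible, and its four differences $\delta(0i)$ are equal. They are nonzero by (a), since $a_0$ changes. Reverse the change if they are negative. ∎

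The last lemma describes how a sign passes from one pair to another. For $c>1$, put
$$h_1(c)=\log\frac{2c}{1+c},\qquad h_2(c)=\log\frac{(1+c)^2}{4c}.$$
The function $h_2$ increases strictly from $0$ to $\infty$.

**Lemma 6.** *Let the children be $0,1,2,3$. Call a change* split *if $\delta(T)=0$ whenever $T$ meets both $01$ and $23$.*

*(a) In a split change, either the confounder is unchanged, or $\delta(01)$ and $\delta(23)$ are nonzero and have opposite signs.*

*(b) If $c,c'>1$ and $\gamma(c'-c)<0$, there is a split change with*
$$\delta(01)=\gamma,\qquad\delta(2)=\delta(3)=h_1(c')-h_1(c),\qquad\delta(23)=h_2(c')-h_2(c).$$

*(c) For every $\gamma\ne0$, a confounder with three children $0,1,2$ has a change with $\delta(01)=\gamma$ and $\delta(02)=\delta(12)=\delta(012)=0$.*

*Proof.* (a) By (3), the product $(e^{\mu(01)}-1)(e^{\mu(23)}-1)$ equals $(e^{\mu(02)}-1)(e^{\mu(13)}-1)$, which does not change. So the two differences have opposite signs or both vanish. In the latter case Lemma 2 applies.

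(b) By reversing the change, assume $c'<c$ and $\gamma>0$. Take $a_0=a_1=a$, $a_2=a_3=c$ and $b=1/(ac)$. Put $\omega(a)=(a-1)/(a+1)$. With $i=|X\cap01|-1$ and $j=|X\cap23|-1$, we have
$$N(X)=1+a^ic^j=\tfrac12(1+a^i)(1+c^j)\bigl(1+ij\,\omega(a)\omega(c)\bigr).$$
If $\omega(a)\omega(c)$ stays fixed, the last factor stays fixed. The change is then split, has the stated differences on $2$, $3$ and $23$, and satisfies
$$\delta(01)=\log\frac{1-\omega(a)^2}{1-\omega(a')^2}.$$
Let $\lambda=\omega(c)^2/\omega(c')^2>1$ and $x=(e^\gamma-1)/(\lambda e^\gamma-1)$. Then $0<x<\lambda x<1$. Choosing $\omega(a)^2=x$ and $\omega(a')^2=\lambda x$ keeps the product fixed and gives $\delta(01)=\gamma$.

(c) Take the slice on $012$ at $\emptyset$ of a change from (b). ∎

## B Proof for at Most Four Children (Theorem 1)

### B.1 The Lower Bound

Orient the edges of $H(G)$ arbitrarily. For each confounder $U$, we construct a continuous injective family $\Theta_U(\eta)$ of parameter values, where $\eta$ is a small real vector indexed by the three edges of $U$. We require the change from $\Theta_U(-\eta)$ to $\Theta_U(\eta)$ to have two properties:

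- $\delta_U(T)=0$ for $|T|\ge3$.
- For each pair $e\subseteq C(U)$, the difference $\delta_U(e)$ is the net inflow of $\eta$ into $e$ along the edges of $U$.

**Two children.** By (3), the map from $(b,a_1,a_2)$ to $(\mu(12),b,a_2)$ is injective. By invariance of domain, it is a homeomorphism onto an open set. Starting from any base point, shift $\mu(12)$ by half the inflow, and shift $b$ and $a_2$ by the values on the two loops.

**Three children.** By Lemma 2(a) and invariance of domain, the four rates $\mu(12),\mu(13),\mu(23),\mu(123)$ are likewise coordinates on an open set. Keep $\mu(123)$ fixed, and shift each pair rate by half its inflow.

**Four children.** We stay in the case $\Gamma=1$. The power series of $\log\cosh$ gives
$$J_{uv}=\theta_u\theta_v+O(|\theta|^4),\qquad J=-2\theta_0\theta_1\theta_2\theta_3+O(|\theta|^6).$$
Consider the four functions
$$J,\qquad J_{01}-J_{23},\qquad J_{02}-J_{13},\qquad J_{03}-J_{12}.$$
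At $\theta=(t,t,t,t)$ the last three vanish. Their gradients there, divided by $-2t^3,t,t,t$ respectively, converge as $t\to0$ to
$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).$$
These vectors are independent. So the four functions are local coordinates near $(t,t,t,t)$ for some small $t>0$.

Keep $J$ fixed. If $\eta$ sends the amount $f$ from a pair $\bar e$ to its complement $e$, set $J_e-J_{\bar e}=f/4$. By (9), the numbers $J$ and $J_e-J_{\bar e}$ determine the positive numbers $J_e$ and $J_{\bar e}$, and negating the difference exchanges them. Between $-\eta$ and $\eta$, therefore, $J_e$ increases by $f/4$ and $J_{\bar e}$ decreases by $f/4$. Equation (8) gives both required properties.

**Combining the families.** The circulations of $H(G)$, that is, the edge vectors with zero net inflow at every vertex, form a space of dimension $\beta=\beta(G)$. Assume $\beta\ge1$, and let $\eta$ range over a small sphere centered at zero in this space.

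Define $\Theta(\eta)$ using the families above and fixed influence probabilities. Choose the private rates so that all total singleton rates equal one large constant. Then $\Theta$ is continuous and $\Theta(\eta)\ne\Theta(-\eta)$. These two vectors have the same total rates, so they collide by Lemma 1.

Let $K$ be a set of at most $\beta-1$ parameters. The Borsuk–Ulam theorem states that a continuous map $S^{\beta-1}\to\mathbb R^{\beta-1}$ takes the same value at some pair of antipodal points. So for some $\eta$, the vectors $\Theta(\eta)$ and $\Theta(-\eta)$ agree on $K$. Hence $\kappa(G)\ge\beta$.

### B.2 The Upper Bound

Let $G$ be bow-free. We claim that, in every collision, the edges owned by the changed confounders contain a cycle.

Suppose instead that they form a forest. For the rest of this argument we consider only changed confounders, of which there is at least one. None has two children, since it would own a loop. No two have the same child set, since they would own parallel edges.

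Call an edge owned by $U$ *live* if none of its ends other than $*$ is quiet for $U$. Every changed confounder owns a live edge. For three children, this is Lemma 2(a). For four children, the absence of a live edge would give a quiet pair in each of the three splittings. Three such pairs form a triangle or a star, contradicting Lemma 2.

The live edges thus form a nonempty forest. It has a leaf $e=\{u,v\}$ different from $*$. Let $U$ own the unique live edge at $e$. Let $\mathcal B$ be the set of other confounders that have $u$ and $v$ as children and for which $e$ is not quiet. Since $e$ is not quiet for $U$, equation (2) shows that $\mathcal B$ is nonempty.

For $B\in\mathcal B$, the edge of $B$ at $e$ is not live. Hence $C(B)=e\cup\{x,y\}$ for some pair $xy$ that is quiet for $B$. By Lemma 4,
$$\delta_B(e\cup x)\ne0\qquad\text{and}\qquad\delta_B(e\cup y)\ne0.\tag{10}$$

Form a simple graph $L$ with an edge $xy$ for every changed confounder whose child set is $e\cup\{x,y\}$. This confounder owns two edges of $H(G)$ that join $ux$ to $vy$ and $vx$ to $uy$. Along a cycle of $L$, these edges would form a subgraph of $H(G)$ in which every vertex has degree two. That is impossible in a forest, so $L$ is a forest.

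Take a component of the subgraph of $L$ formed by the edges from $\mathcal B$, and let $x,y$ be two of its leaves. Exactly one member of $\mathcal B$ has $x$ as a child. By (10) and (2), some confounder outside $\mathcal B$ has a nonzero difference on $e\cup x$. The pair $e$ is not quiet for that confounder, so it must be $U$. The same holds for $y$.

Hence $C(U)=e\cup\{x,y\}$, and the edge contributed by $U$ closes a cycle in $L$. This contradiction proves the claim.

Now choose $\beta(G)$ edges whose removal makes $H(G)$ a forest. Let $K$ consist of all parameters of their owners, so that $|K|\le5\beta(G)$. In a collision that agrees on $K$, the changed confounders would own a forest, which the claim excludes. Thus $\kappa(G)\le5\beta(G)$. ∎

## C Proof for Five Children (Theorem 2)

### C.1 Sign Systems

A *sign system* $\Sigma$ has variables with values in $\{-,0,+\}$. A *literal* is a variable $x$ or its negative $-x$, and a *constraint* is a set of literals. A constraint is satisfied if its literals are all zero or include both a plus and a minus.

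Let $\tau(\Sigma)$ be the least size of a set of variables on which no nonzero solution vanishes entirely. In particular, $\tau(\Sigma)=0$ exactly when the zero assignment is the only solution.

We may assume that there are no negative literals and that each variable occurs in at most three constraints. To arrange this, replace a variable $x$ with $d\ge1$ occurrences by $x_1,\dots,x_{2d}$, and add the constraints $\{x_t,x_{t+1}\}$. These force $x_{t+1}=-x_t$. Replace the $t$-th occurrence by $x_{2t-1}$ if it is positive and by $x_{2t}$ if it is negative. Solutions correspond bijectively, and all copies of a variable vanish together, so $\tau$ is preserved.

### C.2 The Graph

Given such a system, we build a graph $G(\Sigma)$ without influence edges. Each constraint $D$ has two observed nodes $u_D,v_D$. Each variable $x$ has a *block*, with its own observed nodes $0,\bar0,1,2,3,4$ and the following confounders:

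- A confounder $F$ with children $0,1,2,3,4$, and a confounder $\bar F$ with children $\bar0,1,2,3,4$. The eight pairs $0i$ and $\bar0i$, for $i\in\{1,2,3,4\}$, are the *ports*.
- For the $i$-th constraint $D$ containing $x$, a *link* with children $0,i,u_D,v_D$. Here $i\le3$.
- For every port not used by a link, a *cap*. Its children are the two nodes of the port and one new node, which also belongs to the block.

Every observed node also has its private variable. If constraints have size at most six, every observed node has at most seven parents.

The only sets of size at least two that lie in more than one child set are these:

- subsets of $1234$, shared by $F$ and $\bar F$;
- ports, each shared by $F$ or $\bar F$ and one link or cap;
- pairs $u_Dv_D$, shared by the links of $D$.

By (2), in a collision each confounder has zero difference on all its other sets of size at least two.

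**Lemma 7.** $\kappa(G(\Sigma))=\tau(\Sigma)$.

*Proof.* **From collisions to solutions.** In a collision, every $F$ undergoes an admissible change. Let $s_x$ be the common sign of the differences $\delta_F(0i)$ in the block of $x$, as given by Lemma 5(a).

Every link undergoes a split change, and its difference on its port has sign $-s_x$. By Lemma 6(a), its difference on $u_Dv_D$ has sign $s_x$. These differences sum to zero for each $D$, so $s$ is a solution of $\Sigma$.

This solution is nonzero. Indeed, if $s_x=0$, then $F$ is unchanged by Lemma 5(a). Its links are then unchanged by Lemma 6(a), and its caps by Lemma 2(a). The pairs $12,13,23$ are quiet for $\bar F$, so $\bar F$ is unchanged, and then so are its caps. Thus $s=0$ would leave every confounder unchanged.

**From solutions to collisions.** Let $s$ be a nonzero solution. We construct a collision that changes no parameter of a block with $s_x=0$, and no private parameter of a node $u_D$ or $v_D$.

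If $s_x=+$, apply the change of Lemma 5(b) to $F$ and the reverse change to $\bar F$. If $s_x=-$, exchange these roles. The differences on subsets of $1234$ cancel, and each port receives $\alpha$ or $-\alpha$. Each cap cancels the difference on its port by Lemma 6(c).

Consider a constraint $D$ with $k\ge1$ positive and $l\ge1$ negative variables. Choose
$$2=c_0<c_1<\dots<c_k=3,\qquad3=d_0>d_1>\dots>d_l=2.$$
For the $t$-th positive variable, change its link by Lemma 6(b) with $\gamma=-\alpha$ and $(c,c')=(c_{t-1},c_t)$. For the $t$-th negative variable, use $\gamma=\alpha$ and $(c,c')=(d_{t-1},d_t)$.

The differences on the ports now cancel. The differences on $\{u_D\}$, $\{v_D\}$ and $\{u_D,v_D\}$ telescope to zero. Private variables inside the changed blocks cancel the remaining singleton differences, and we have the required collision.

**The bound $\kappa\ge\tau$.** A set $K$ of fewer than $\tau(\Sigma)$ parameters touches fewer than $\tau(\Sigma)$ blocks. Some nonzero solution vanishes on the variables of all these blocks. The collision just constructed agrees on $K$.

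**The bound $\kappa\le\tau$.** Take a set of $\tau(\Sigma)$ variables as in the definition of $\tau$. For each such variable $x$, reveal $q_w$, where $w$ is the new node of the cap on port $04$ in its block.

In a collision that agrees on $q_w$, this cap has zero difference on every set containing $w$. So the numbers $R(X)=N(X\cup w)/N(X)$, for $X\subseteq04$, do not change. Since $R(X)-1=(a_w-1)ba_X/N(X)$,
$$\frac{(R(\emptyset)-1)(R(04)-1)}{(R(0)-1)(R(4)-1)}=e^{-\mu(04)}.$$
The cap therefore has zero difference on its port, which gives $s_x=0$. A collision agreeing on all revealed parameters would thus yield a nonzero solution that vanishes on the chosen variables. This is impossible. ∎

### C.3 Deciding Identifiability

Let $\varphi$ be a 3-DNF formula in $y_1,\dots,y_n$. The sign system $\Sigma_\varphi$ has variables $z,y_1,\dots,y_n$ and two kinds of constraints:

- **(A)** $\{x,x',-x'\}$ for every ordered pair of distinct variables $x,x'$.
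- **(B)** $\{\ell_1,\ell_2,\ell_3,z\}$ for every term $\ell_1\wedge\ell_2\wedge\ell_3$ of $\varphi$, with $\neg y_i$ read as $-y_i$. Shorter terms are treated in the same way.

The constraints (A) say that the variables are all zero or all nonzero. In the second case, regard a literal as true when it equals $z$. Then (B) says that every term is false.

So $\Sigma_\varphi$ has a nonzero solution exactly when $\varphi$ is not a tautology. Deciding whether a 3-DNF formula is a tautology is coNP-complete, and Lemma 7 proves part 1.

### C.4 Approximating the Number of Known Parameters

An instance of *Succinct Set Cover* consists of 3-DNF formulas $\varphi_1,\dots,\varphi_m$ on common variables whose disjunction is a tautology. A *cover* is a set $I\subseteq\{1,\dots,m\}$ such that $\bigvee_{j\in I}\varphi_j$ is a tautology. Umans [11] proved that, for some $\varepsilon_0>0$, approximating the least size of a cover within $M^{\varepsilon_0}$ is $\Sigma_2^p$-hard, where $M$ is the input size.

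We build a sign system $\Sigma$. For each $c\in\{1,\dots,m+1\}$, it has a *copy* $z^c,y_1^c,\dots,y_n^c$ of the variables above, and variables $w_1^c,\dots,w_m^c$. Its constraints are:

- **(A′)** the constraints (A) within each copy;
- **(B′)** $\{\ell_1^c,\ell_2^c,\ell_3^c,z^c,w_j^1,-w_j^1\}$ for every $c$, every $j$, and every term of $\varphi_j$;
- **(C′)** $\{w_j^c,z^c,-z^c,w_j^{c+1},-w_j^{c+1}\}$ for every $c$ and $j$, omitting the last two literals when $c=m+1$.

All constraints have size at most six. We show that $\tau(\Sigma)$ equals the least size of a cover.

Let $I$ be a cover, and suppose that a solution has $w_j^1=0$ for all $j\in I$. By (A′) and (B′), a nonzero copy would encode an assignment that falsifies $\varphi_j$ for every $j\in I$. So all copies are zero. Then (C′), applied for $c=m+1,m,\dots,1$, makes every $w_j^c$ zero. Hence $\tau(\Sigma)\le|I|$. In particular, $\tau(\Sigma)\le m$.

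Conversely, let $Y$ be a set of $\tau(\Sigma)$ variables on which no nonzero solution vanishes. Some copy $c$ contains no variable of $Y$. Let $I$ consist of those $j$ for which $Y$ contains one of $w_j^1,\dots,w_j^{m+1}$.

Suppose that $I$ is not a cover. Encode in copy $c$ an assignment that falsifies $\varphi_j$ for all $j\in I$. For each $j\notin I$, set $w_j^1=\dots=w_j^c=+$. Set all remaining variables to zero. This satisfies (A′), (B′) and (C′), is nonzero, and vanishes on $Y$, a contradiction. So $I$ is a cover, and $|I|\le|Y|=\tau(\Sigma)$.

By Lemma 7, $\kappa(G(\Sigma))$ equals the least size of a cover. The graph is constructed in polynomial time, so it has $N\le M^d$ nodes for a constant $d$. Taking $\varepsilon=\varepsilon_0/d$ proves part 2. ∎

## D Proof for One Influence Edge (Theorem 3)

Start from $G(\Sigma_\varphi)$, and choose one of the blocks representing $z$. Remove its cap on port $04$, together with the new node of that cap. Add a link with children $0,4,u,v$, where $u,v$ are new observed nodes with private variables. Add the influence edge $(u,v)$, and write $p$ for its probability.

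**Rates in the new graph.** Define
$$\Phi(X)=P\bigl(A\subseteq X\text{ and }A\cap\{u\}=X\cap\{u\}\bigr).$$
This function and the law of $A$ determine each other. If $u\notin X$, then $\Phi(X)=P(Z\subseteq X)$. If $u\in X$, then $\Phi(X)=P(u\in Z,\ Z\subseteq X)$, multiplied by $1-p$ when $v\notin X$.

Let $r,b,a_0,a_4,a_u,a_v$ refer to the new link. Put $\ell=1-q_u$ and $X_0=X\cap\{0,4,v\}$. The link and the private variable of $u$ together contribute to $\Phi(X)$ the factor
$$(1-r)\,\ell\,(1+ba_{X_0})\qquad\text{if }u\notin X,$$
$$(1-r)(1-\ell)(1+b\,\tilde a_u\,a_{X_0})\qquad\text{if }u\in X,$$
where $\tilde a_u=(a_u-\ell)/(1-\ell)$. For each $\ell$, the map $a_u\mapsto\tilde a_u$ is a bijection of $(1,\infty)$.

Consequently, $\log\Phi$ has the same rate expansion as the logarithm of (1), with three modifications:

- The link uses $\tilde a_u$ in place of $a_u$.
- The pair $uv$ receives the additional rate $-\log(1-p)$.
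- The private rate of $u$ is replaced by $\log\frac{1-\ell}{\ell}+\log(1-p)$. For any fixed $p$, this ranges over all real numbers.

The constant term is determined by $\Phi(V)+\Phi(V\setminus\{u\})=1$. So two vectors give the same distribution exactly when their modified total rates agree.

**If $\varphi$ is a tautology.** Take two vectors with the same distribution. The first part of the proof of Lemma 7 applies in the modified coordinates and gives a solution of $\Sigma_\varphi$. This solution is zero, so every confounder is unchanged in those coordinates. For the new link, this uses Lemma 6(a).

The rate of $uv$ now determines $p$, and the singleton rates determine the private parameters. Finally, $\tilde a_u$ and $\ell$ determine $a_u$. The graph is parameter identifiable.

**If $\varphi$ is not a tautology.** Every nonzero solution is nonzero on the chosen block. Since the negative of a solution is a solution, we may take one that is positive there. Apply the construction of Lemma 7 to all the original confounders that remain.

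Given $p>p'$, choose $1<c<c'$ with
$$h_2(c')-h_2(c)=\log\frac{1-p'}{1-p}.$$
Change the new link by Lemma 6(b) with these values and $\gamma=-\alpha$. This cancels the difference on port $04$. On $uv$, its difference is cancelled by changing the influence probability from $p$ to $p'$. The private parameters cancel all singleton differences, so we obtain a collision.

It remains to compare the intervention effects. We have
$$P(v\notin Z)=P(u\notin A,\ v\notin A)+\frac{P(u\in A,\ v\notin A)}{1-p},$$
and therefore
$$P(v\notin A\mid do(u=1))=(1-p)\,P(u\notin A,\ v\notin A)+P(u\in A,\ v\notin A).$$
Both observational probabilities are the same for the two vectors, and the first is positive. Since $p\ne p'$, the intervention effects differ. ∎
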